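# Stochastic Bandits with Time-Varying Anonymous Delays: The Minimax Exponent Under Tightness Is 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of stochastic bandits with composite anonymous feedback when the delay distributions are unknown, change over time, and are independent of the actions and rewards. We assume only that, in expectation, half of each reward arrives within $d$ rounds. For $n$ arms and horizon $T\ge nd$, the minimax regret is
$$\sqrt{ndT}+d^{1/5}T^{3/5}$$
up to a factor $T^{o(1)}$, and up to logarithmic factors for fixed $n$. Thus the $\sqrt T$ rate is lost even with two arms, and even for tight families of delays. The lower bound rests on an exact identity by which delays fixed in advance imitate a corruption that depends on the realized reward. For monotone submodular rewards with cardinality constraint $k$, we obtain $(1-1/e)$-regret $O(k^8nd\log T)$ and show that the factor $nd$ is necessary.

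**Impact Statement.** Aggregate feedback is usually thought to add only a lower-order term to the regret of a stochastic bandit. We show that changing delays can raise the leading term, although they treat all actions alike. We also give algorithms that need no moment assumption on the delay.

## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses an action and uses the resulting rewards to improve its choices. In advertising or influence maximization, a reward may arrive in pieces over many rounds, and the learner sees only each round's total. This is called *delayed composite anonymous feedback*.

The basic question is how much such feedback costs. For identically distributed delays with finite mean, Pike-Burke et al. [2] showed that the $\sqrt T$ rate survives and the delay contributes an additive term. Similar conclusions hold for composite delays [3], [4]. If feedback carries the label of its arm, even a finite mean is unnecessary, because a median suffices [5].

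Pedramfar and Aggarwal [1] introduced a model in which the delay distribution changes over time, and proposed *tightness* as the condition that permits learning. For submodular rewards they proved regret $\tilde O(T^{2/3}+T^{1/3}\mathbb E\tau)$, where $\tau$ is an upper tail bound for the delays. They left lower bounds open. Moreover, tightness allows $\mathbb E\tau=\infty$, and the cited results on anonymous feedback then give no rate, even for two arms.

We determine what can be achieved without moments. For a fixed number of arms, the worst-case exponent of $T$ over tight families is as follows.

| Delays | Exponent |
|---|---|
| i.i.d., unknown law | $1/2$ (Theorem 4) |
| Independent, time-varying, known laws | $1/2$ (Theorem 4) |
| **Independent, time-varying, unknown laws** | **$3/5$** (Corollary 1) |
| Action-dependent | $1$ (from [6]) |

Our contributions are the following.

**1.** We determine the minimax regret jointly in $n$, $d$ and $T$, up to a factor $T^{o(1)}$. The $T^{3/5}$ term does not grow with the number of arms. The upper bound needs only pairwise independent delays, and the lower bound uses deterministic ones.

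**2.** A single policy achieves $\tilde O(T^{3/5})$ on every tight family, and no rate $o(T^{3/5})$ is possible for all of them.

**3.** We identify the cause of the new exponent. The $\sqrt T$ rate returns for i.i.d. delays, for independent delays with known laws, and for Bernoulli rewards.

**4.** For the submodular problem of [1] with independent delays, we replace the mean delay by the median and prove a lower bound that matches in $n$ and $d$.

On the technical side, old rewards can arrive in large bursts, which the learner must clip. Clipping smoothly at level $K$ leaves noise $\sqrt{K/T}$ and bias $K^{-2}$, and these balance at accuracy $T^{-2/5}$. The bias might look like a defect of the estimator. Lemma 4 shows why no policy can avoid it.

## II. Problem Statement

At time $t\le T$ the learner chooses an action $S_t$. It earns a reward $F_t\in[0,1]$, drawn afresh from a law that depends only on $S_t$ and has mean $f(S_t)$. It observes
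$$X_t=\sum_{s\le t}F_s\,\Delta_s(t-s),$$
where each $\Delta_s$ is a random probability distribution on $\{0,1,\dots\}$. With $f^*=\max_S f(S)$, the $\alpha$-regret is
$$\mathcal R_\alpha=\sum_{t\le T}\big(\alpha f^*-f(S_t)\big).$$
Until Section IV, the actions are $n\ge2$ arms with means $\mu_a$, and $\alpha=1$.

### A. Unbounded Stochastic Independent Delay

As in the model of this name in [1], the $\Delta_t$ are pairwise independent, and their laws are unknown and may vary with $t$. The whole sequence is independent of the reward draws and of the learner's randomness.

A distribution $\tau$ on $\{0,1,\dots\}$ is an *upper tail bound* if $\mathbb E\Delta_t([j,\infty))\le\tau([j,\infty))$ for all $t$ and $j$. One exists exactly when the family $(\mathbb E\Delta_t)_t$ is tight [1, Lemma 1]. We use a weaker condition.

**Assumption 1.** For an integer $d\ge1$ and all $t$, we have $\mathbb E\Delta_t(\{0,\dots,d-1\})\ge1/2$.

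Every tight family satisfies this with $d=1+\operatorname{median}(\tau)\le1+2\mathbb E\tau$.

**Example 1.** A shop books at least half of each day's revenue within a week. The rest joins a backlog that is cleared irregularly, without regard to which advertisement was shown. Assumption 1 holds with $d=7$, however long the backlog lasts.

Let $R^*(n,d,T)$ be the minimax expected regret over all reward laws and all delay sequences satisfying Assumption 1. We write $\ell=\log_2(2T)$. The letters $c,C$ denote positive universal constants, and subscripts indicate further dependence.

## III. Regret Analysis with Delayed Feedback

Our algorithms are built from *runs*. A run has a set $\mathcal A$ of $N$ candidate actions and lasts $L$ rounds, divided into $B=L/m$ blocks of length $m$. For each block $b$, the learner draws $A_b$ uniformly from $\mathcal A$, plays it throughout the block, and records the sum $Y_b$ of the block's observations.

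Let $\psi_K(0)=0$. Let $\psi_K'$ equal $1$ on $[0,K]$, decrease linearly to $0$ on $[K,2K]$, and vanish afterwards. The *score* of $a$ is
$$Z_a=\frac NL\sum_b\mathbf 1\{A_b=a\}\,\psi_K(Y_b).$$
For an integer $J\ge1$ and $\sigma=T^{-1/J}$, the *features* of $a$ are
$$\hat\phi_i(a)=\frac NB\sum_b\mathbf 1\{A_b=a\}\exp(-i\sigma Y_b/m),\qquad i=1,\dots,J.$$
For a run that ends by time $\rho L$, the default clipping level and confidence radius are
$$K=\max\{32\rho m,\ (m^2L/N)^{1/5}\},\qquad r_N=C\rho\ell\Big(\sqrt{Nm/L}+m^{1/5}(N/L)^{2/5}\Big).\tag{1}$$

**Algorithm 1** (input: $n,d,T,J$). Set $\mathcal A=[n]$, $m=2d$ and $\rho=6$. Let $L$ be the least number of the form $m2^i$, $i\ge0$, that is at least $\sqrt{ndT}$. Repeat until time $T$:

1. Perform a run on $\mathcal A$. Delete the arms whose score is more than $2r_N$ below the maximum.
2. Perform a run on $\mathcal A$. Let $V_a$ be the vector of all monomials of degree at most $J$ in $\hat\phi(a)$. Choose $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le\binom{2J}{J}$ such that $V_a=\sum_{a'\in\mathcal B}c_{aa'}V_{a'}$ and $|c_{aa'}|\le2$ for all $a\in\mathcal A$.
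3. Perform a run on $\mathcal B$ and set $\tilde Z_a=\sum_{a'\in\mathcal B}c_{aa'}Z_{a'}$. Delete the arms whose $\tilde Z_a$ is more than $2r'$ below the maximum, where $r'=C_J\ell\big(T^{1/J}\sqrt{nd/L}+d^{1/5}L^{-2/5}\big)$.
4. Double $L$.

The set $\mathcal B$ is a barycentric spanner. Every finite subset of $\mathbb R^D$ has one of size at most $D$, and it can be found in polynomial time [14].

**Theorem 1 (Minimax Regret).** For all $n\ge2$, $d,T\ge1$ and $J\ge1$,
$$c\min\Big\{T,\ \sqrt{ndT}+d^{1/5}T^{3/5}\Big\}\ \le\ R^*(n,d,T)\ \le\ C_J\,\ell\Big(T^{1/J}\sqrt{ndT}+d^{1/5}T^{3/5}\Big).$$
Algorithm 1 attains the upper bound.

*Proof outline.* Randomization exposes all arms to the same inflow of old rewards, so their scores estimate one increasing function of their means. Step 1 alone would give the second term an extra factor $n^{2/5}$. To remove it, we show that the means are close to a polynomial of the features. The costly high-precision comparison is then needed on only $O_J(1)$ arms. The lower bound combines Theorem 2 with a simpler construction for $\sqrt{ndT}$. Full proofs are in Appendices C and D.

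**Theorem 2 (Two Arms, Deterministic Delays).** Let $0<p\le1/4$ and $T\ge(d/p)^3$. Every policy has expected regret at least
$$c\,p^{4/5}d^{1/5}T^{3/5}$$
on some two-armed instance whose $\Delta_t$ are deterministic, are supported on $\{0,\dots,T\}$, and put mass at least $1-2p$ on $\{0,\dots,d-1\}$.

*Proof outline.* One arm is constant and the other is noisy. Old rewards are released in rare bursts of exponentially distributed size, and a burst nearly erases the current reward. Away from the origin, shifting an exponential density only rescales it. Using this fact, a schedule fixed in advance can act as though bursts were more likely when the current reward is high. This selection effect cancels a small advantage of the noisy arm. See Appendix D.

**Theorem 3 (Unknown $d$).** There is a policy that knows only $n$ and $T$ and, under Assumption 1, has expected regret
$$O\Big(\ell^3\big(\sqrt{ndT}+n^{2/5}d^{1/5}T^{3/5}\big)\Big).$$

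The proof is in Appendix C.

**Corollary 1 (Tight Families).** Fix $n$ and an upper tail bound $\tau$. The minimax regret over delay sequences with this bound is $\tilde O_{n,\tau}(T^{3/5})$ and is at least $c\,\tau([T,\infty))^{4/5}T^{3/5}$. In particular, every rate $o(T^{3/5})$ fails for some $\tau$.

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 2 with $d=1$ and $p=\tau([T,\infty))/4$. Its delays have upper tail bound $\tau$. If $Tp^3<1$, the claimed bound is at most $cT^{1/3}$ and follows from the classical $\Omega(\sqrt T)$ bound without delay. Finally, the tail of $\tau$ can tend to zero arbitrarily slowly. ∎

**Theorem 4 (When $\sqrt T$ Is Possible).** Under Assumption 1 with known $d$, expected regret $O(\ell^2\sqrt{ndT})$ is achievable in each of the following cases:

1. the rewards are Bernoulli;
2. the $\Delta_t$ are i.i.d., with unknown law;
3. the $\Delta_t$ are mutually independent and the distributions $\mathbb E\Delta_t$ are known.

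In each case the clipping bias disappears. See Appendix C.

## IV. Submodular Bandits

Now the actions are the subsets of $[n]$ of size at most $k$, and $f:2^{[n]}\to[0,1]$ is monotone and submodular. As in [1], we do not require $f(\emptyset)=0$.

**Theorem 5.** Under Assumption 1 with known $d$, a polynomial-time policy satisfies
$$\mathbb E\mathcal R_{1-1/e}=O(k^8nd\,\ell).$$
Conversely, if $n\ge10k^2$ and $T\le cnd$, every policy has $\mathbb E\mathcal R_{1-1/e}\ge T/5$ on some instance.

*Proof outline.* Each greedy step is carried out by one run. The greedy ratio $1-(1-1/k)^k$ exceeds $1-1/e$ by at least $1/(8k)$. This margin absorbs both the clipping bias and the cost of exploration. See Appendix E.

The upper bound uses the signed $(1-1/e)$-regret defined in [1]. It makes no claim about the stronger greedy benchmark of [10]. We have not optimized the power of $k$.

## V. Conclusion

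Unknown, time-varying anonymous delays raise the minimax exponent of stochastic bandits from $1/2$ to $3/5$, even when they are independent of all actions and rewards. Our hard instances split rewards into fractions and delay some fractions for a time comparable to $T$, so they are consistent with earlier bounds in terms of the mean delay.

Two questions remain open. One is whether the factor $T^{1/J}$ in Theorem 1 can be made logarithmic. The other is the exact exponent for a prescribed tail $\tau([j,\infty))\asymp j^{-a}$. Corollary 1 shows that it exceeds $1/2$ when $a<1/8$.

## Appendix A. Other Related Works

### A. Combinatorial Submodular Bandits

The algorithm analyzed in [1] is the explore-then-commit greedy method of [9], which has $(1-1/e)$-regret $\tilde O(T^{2/3})$ without delay. The lower bounds of [10] concern a greedy benchmark and do not conflict with Theorem 5. The greedy ratio that we use is from [11].

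### B. Bandits With Delayed Rewards

Rates worse than $\sqrt T$ were known when delays depend on the arm [6], and for adversarial losses when delays react to the learner [8]. Selection bias from reward-dependent delays is studied in [5], [19]. Our delays depend on neither actions nor rewards. The rate $\sqrt{ndT}$ also appears for adversarial losses with bounded composite delay [7].

We use several established ideas: successive elimination [16], randomization against a confounder shared by all arms [12], truncation of heavy tails [13], and extrapolation from a small set under an approximate linear model [14], [15]. The confounder in [12] is bounded, whereas ours is bounded only on average. Lemma 3 is an elementary form of the chain rule for Hellinger distance; compare [18]. To our knowledge, Lemmas 2 and 4 are new.

## Appendix B. Lemmas Used in the Proofs

We use Freedman's inequality [17] in the following form. If a martingale $M$ starts at zero, has increments bounded by $b$, and has predictable quadratic variation $V$, then
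$$\mathbb P\big(|M|\ge\sqrt{2\bar Vx}+bx,\ V\le\bar V\big)\le2e^{-x}.$$

Consider a run that starts at a deterministic time and ends by time $\min\{\rho L,T\}$. Its candidate set has size $N\le T$ and may depend on the past. Let $g_s$ be the fraction of $F_s$ that arrives within the block containing $s$. Put
$$G_b=\sum_{s\in b}g_s,\qquad\bar g=\frac1L\sum_bG_b,\qquad O_b=\sum_{s\in b}g_sF_s.$$
Then $Y_b=I_b+O_b$, where $I_b\ge0$ is the inflow from rounds before block $b$. The sum $\sum_bI_b$ is at most the total reward earned so far, and hence at most $\rho L$.

All martingale arguments below are conditional on the entire delay sequence. Under this conditioning, the $g_s$ are constants and $I_b$ is determined before $A_b$ is drawn.

**Lemma 1.** Let $K\ge32\rho m$ and $\Psi(\mu)=L^{-1}\sum_b\psi_K(I_b+G_b\mu)$.

(a) With probability at least $1-T^{-2}$, every $a\in\mathcal A$ satisfies
$$|Z_a-\Psi(f(a))|\le r:=C\left(\sqrt{\frac{f^*\rho NK\ell}{L}}+\frac{NK\ell}{L}\right)+\frac{f^*\rho m}{K^2}.\tag{2}$$

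(b) On $[0,1]$, $\Psi$ is nondecreasing, $\bar g-1/16\le\Psi'\le1$, and $\Psi'$ is $1$-Lipschitz.

(c) If $m\ge2d$, then $\mathbb P(\bar g<1/8)\le16/L$.

*Proof.* Call a block *heavy* if $I_b>K-m$. Since $K-m\ge K/2$, there are at most $2\rho L/K$ heavy blocks. On every other block, $\psi_K$ is the identity on $[I_b,I_b+m]$.

(a) Let $\mathbb E_{b,a}$ denote expectation given the rounds before block $b$ and $A_b=a$. Set
$$\bar Z_a=\frac1L\sum_b\mathbb E_{b,a}\psi_K(I_b+O_b).$$
We have $0\le\psi_K(y)\le\min\{y,2K\}$. So the martingale $L(Z_a-\bar Z_a)$ has increments at most $2NK$ and quadratic variation at most $2NK\sum_b(I_b+mf^*)$.

By Freedman's inequality, the total reward is at most $2f^*\rho L+C\ell$ except with probability $T^{-2}/2$. A second application, with a union bound over $a$, bounds $|Z_a-\bar Z_a|$ by the first two terms of (2).

The function $\psi_K'$ is $1/K$-Lipschitz, and $O_b$ has conditional variance at most $mf^*$. Therefore
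$$\big|\mathbb E_{b,a}\psi_K(I_b+O_b)-\psi_K(I_b+G_bf(a))\big|\le\frac{mf^*}{2K}.$$
The left side vanishes unless $b$ is heavy. Summing over heavy blocks gives the last term of (2).

(b) We have $\Psi'(\mu)=L^{-1}\sum_bG_b\psi_K'(I_b+G_b\mu)$. Heavy blocks contribute at most $2\rho m/K\le1/16$ to $\bar g$. The Lipschitz constant is at most $\sum_bG_b^2/(LK)\le m/K$.

(c) At least half of the rounds are followed by $d-1$ further rounds of the same block, so $\mathbb E\bar g\ge1/4$. Pairwise independence gives $\operatorname{Var}\bar g\le1/(4L)$. Apply Chebyshev's inequality. ∎

If $Nm\le2L$, the choices in (1) give $r\le r_N$.

**Lemma 2.** Let $m=2d$, $\rho=6$ and $L\ge nd$. With probability at least $1-16/L-T^{-2}$, there is a polynomial $P$ of degree at most $J$ such that
$$|P(\hat\phi(a))-\mu_a|\le C_J\,\ell\,T^{1/J}\sqrt{nd/L}\qquad\text{for all }a\in\mathcal A.$$

The polynomial may depend on the realization. The algorithm uses only its existence.

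*Proof.* By Freedman's inequality, except with probability $T^{-2}$, every $\hat\phi_i(a)$ is within $\eta=C\ell\sqrt{nd/L}$ of
$$\phi_i(a)=\frac1B\sum_b\exp(-i\sigma I_b/m)\prod_{s\in b}\mathbb E\exp(-i\sigma g_sF^a/m),$$
where $F^a$ is a reward of arm $a$. Assume this event and $\bar g\ge1/8$. We may also assume that $\eta\le\sigma$ and that $\sigma$ is below any given constant $c_J$. Otherwise $P=0$ works for large enough $C_J$.

Let $\kappa_j(a)$ be the cumulants of $F^a$, and set
$$z_j(a)=\frac{m(-\sigma/m)^j\kappa_j(a)}{j!},\qquad j=1,\dots,J.$$
Then $z_1(a)=-\sigma\mu_a$ and $\|z(a)\|=O_J(\sigma)$. With $g_{b,j}=m^{-1}\sum_{s\in b}g_s^j$, define $\Phi:\mathbb R^J\to\mathbb R^J$ by
$$\Phi_i(z)=\frac1B\sum_b\exp(-i\sigma I_b/m)\exp\Big(\sum_{j=1}^Ji^jg_{b,j}z_j\Big).$$
This map is the same for all arms. For laws on $[0,1]$, derivatives of the cumulant generating function of each fixed positive order are uniformly bounded. Taylor expansion therefore gives
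$$\hat\phi(a)=\Phi(z(a))+O_J(\eta+\sigma^{J+1}).\tag{3}$$

Since $B^{-1}\sum_bI_b/m\le6$, the Jacobian at zero has entries
$$\partial_j\Phi_i(0)=i^j\cdot\frac1L\sum_sg_s^j+O_J(\sigma).$$
The matrix $(i^j)_{1\le i,j\le J}$ is invertible, and $L^{-1}\sum_sg_s^j\ge8^{-j}$ by Jensen's inequality. Hence $\|D\Phi(0)^{-1}\|\le C_J$. The derivatives of $\Phi$ up to order $J+1$ are at most $C_J$ on the unit ball.

By the inverse function theorem, $\Phi$ has a local inverse on a ball about $\Phi(0)$. The radius of this ball, and bounds on the derivatives of the inverse up to order $J+1$, depend only on $J$. By (3), each $\hat\phi(a)$ lies within $O_J(\sigma)$ of $\Phi(0)$, and
$$\Phi^{-1}(\hat\phi(a))=z(a)+O_J(\eta+\sigma^{J+1}).$$
Let $P$ be $-1/\sigma$ times the degree-$J$ Taylor polynomial, at $\Phi(0)$, of the first coordinate of $\Phi^{-1}$. Its error is $O_J(\eta/\sigma+\sigma^J)$, and $\sigma^J=1/T$. ∎

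Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}(P,Q)\le\sqrt{2h^2(P,Q)}$.

**Lemma 3.** Let $P$ and $Q$ be laws of a finite sequence. Let $h_b^2$ be the squared Hellinger distance between their conditional laws of term $b$ given the earlier terms. If $H=\mathbb E_P\sum_bh_b^2$, then $\mathrm{TV}(P,Q)\le4H^{1/3}$.

*Proof.* We may assume $0<H<1$. Put $x=H^{2/3}$. Let $Q'$ follow the conditional laws of $Q$ until the running sum of $h_b^2$ would exceed $x$, and those of $P$ from then on. Backward induction gives $h^2(P,Q')\le x$, so $\mathrm{TV}(P,Q')\le\sqrt{2x}$. The switch has probability at most $H/x$ under $P$, and hence at most $H/x+\sqrt{2x}$ under $Q'$. This also bounds $\mathrm{TV}(Q',Q)$. Add the two bounds. ∎

## Appendix C. Upper Bounds

We may assume $T\ge nd$, since the regret is at most $T$.

*Proof of the upper bound in Theorem 1.* Call one pass through Algorithm 1 an epoch. Every run has $L\ge nd$ and ends by time $6L$. The events of Lemmas 1 and 2 hold for all completed runs except with probability $O(1/\sqrt{ndT})$, which contributes $O(\sqrt T)$ to the expected regret. Assume these events.

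Suppose an optimal arm is active at the start of an epoch. It survives Step 1 because $\Psi$ is nondecreasing. Every survivor has $\Psi(f^*)-\Psi(\mu_a)\le4r_n$. Since $\Psi'\ge1/16$, it has gap at most $64r_n$, and so
$$(f^*-\mu_a)^2\le C\ell^2\sqrt{nd/L}.\tag{4}$$

The constant monomial gives $\sum_{a'}c_{aa'}=1$. Lemma 2 gives
$$\Big|\mu_a-\sum_{a'}c_{aa'}\mu_{a'}\Big|\le C_J\ell T^{1/J}\sqrt{nd/L}.\tag{5}$$

Now let $\Psi$ be the function belonging to the run in Step 3. By Lemma 1(b) and (4), it is within $C\ell^2\sqrt{nd/L}$ of its tangent at $f^*$, at every active mean. Combine this with (5), with Lemma 1(a) for $|\mathcal B|=O_J(1)$ candidates, and with $\ell\le C_JT^{1/J}$. For a large enough constant in $r'$, we obtain
$$\big|\tilde Z_a-\Psi(f^*)-\Psi'(f^*)(\mu_a-f^*)\big|\le r'.$$
Thus the optimal arm survives Step 3, and every survivor has gap at most $64r'$.

The first epoch costs $O(\sqrt{ndT})$. The epoch after the one with parameter $L$ costs at most $6L\cdot64r'$. Summing over the doubling values $L\le T$ proves the bound. ∎

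*Proof of Theorem 3.* Let $L$ range over the powers of two that are at least $n$. In each epoch, perform Step 1 once for every power of two $m\le L/n$, with $\rho=2\ell$.

Lemma 1(a) and the monotonicity of $\Psi$ hold for every $m$. So an optimal arm is never deleted, except with probability $1/T$. If $L\ge4nd$, some run has $2d\le m<4d$. Except with additional probability $16/L$, that run leaves only gaps of order
$$\ell^2\Big(\sqrt{nd/L}+d^{1/5}(n/L)^{2/5}\Big).$$
The next epoch has length at most $2\ell L$, and the initial epochs cost $O(\ell nd)$. Sum over $L$. ∎

*Proof of Theorem 4.* Use Algorithm 1 without Steps 2 and 3. Take $K=C'm\ell$ for a large constant $C'$, and use the radius (2) with $f^*$ replaced by $1$ and the last term omitted. This radius is $O(\ell^2\sqrt{nd/L})$. It suffices to show that, with high probability on $\{\bar g\ge1/8\}$, $\bar Z_a$ is a common function of $\mu_a$ with slope at least $1/16$.

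In case 1, $\mathbb E_{b,a}\psi_K(I_b+O_b)$ is a nondecreasing function of $\mu_a$, by monotone coupling of Bernoulli variables. It equals $I_b+G_b\mu_a$ unless $b$ is heavy. The count of heavy blocks gives the required slope.

In case 3, let $I_b^+\ge I_b$ be the inflow that would occur if all rewards were $1$. It is a sum of independent $[0,1]$ variables with known mean, and $\sum_b\mathbb EI_b^+\le6L$. Omit from the scores the blocks with $\mathbb EI_b^+>192m$, of which there are at most $B/32$. By Freedman's inequality, no retained block is heavy, except with probability $T^{-2}$. Then $\bar Z_a$ is affine in $\mu_a$, with slope at least $\bar g-1/32$.

In case 2, $\mathbb EI_b^+\le m$ for every block, whatever the law. The same argument applies with no block omitted. ∎

## Appendix D. Lower Bounds

Divide time into blocks of length $d$. All deliveries will take place at block ends. Given the learner's random seed, its actions in a block are therefore fixed when the block begins. We regard the seed as part of the observed history.

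We draw the entire delay sequence at random before play. A lower bound on the average regret then holds for some deterministic sequence.

### A. The term $\sqrt{ndT}$

For $\gamma\in[1-2p,1-p]$, put $y=(\gamma-1+2p)/p$ and define the probability densities
$$w(\gamma)=\frac2p\sin^2(\pi y),\qquad v(\gamma)=\frac{\pi}{2p}\sin(\pi y).$$
They satisfy
$$w\le2v,\qquad|w'|\le8v/p,\qquad\int v^2/w\le2.\tag{6}$$

For this subsection take $p=1/4$ and deterministic rewards. For each block draw $\gamma_b\sim w$ independently. Deliver the fraction $\gamma_b$ of its rewards at its end, and delay the rest by $T$.

A block with total reward $s$ yields the observation $\gamma_bs$. The density of $\log\gamma_b$ has a compactly supported Lipschitz square root. Two totals $s,s'$ therefore give
$$h_b^2\le C\log^2(s'/s).\tag{7}$$

Under $P_0$, let all arms pay $1/2$. Some arm $a$ is played at most $T/n$ times in expectation. Under $P_a$, raise its reward by $\epsilon=c\min\{1,\sqrt{nd/T}\}$. A block with $j$ plays of $a$ has $h_b^2\le C\epsilon^2j/d$. For small $c$, Lemma 3 gives $\mathrm{TV}(P_0,P_a)\le1/4$. Thus $a$ is played at most $3T/4$ times in expectation under $P_a$, and
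$$R^*(n,d,T)\ge\epsilon T/4\ge c\min\{T,\sqrt{ndT}\}.\tag{8}$$

### B. Imitating a reward-dependent corruption

Let $p,d,T$ be as in Theorem 2. For a small constant $c_1\le1$, set
$$\lambda=\Big(\frac{c_1}{Tp^3d^2}\Big)^{1/5},\qquad\beta=\frac{pd\lambda}{20},\qquad\epsilon=\frac{p\beta\lambda}{10}.$$
Then $d\lambda\le c_1^{1/5}\le1$, $\beta\le1/80$ and $\epsilon\le p\lambda/800$.

For $|\theta|\le\epsilon$, define a measure on pairs $(\gamma,\zeta)$ with $\zeta\ge0$ by
$$\nu_\theta=\Big(1-\beta+\frac{\theta d}{2}\Big)w(\gamma)\,d\gamma\,\delta_0(d\zeta)+\Big[\beta\lambda v(\gamma)-\theta\Big(w'(\gamma)+\frac{\lambda d}{2}w(\gamma)\Big)\Big]e^{-\lambda\zeta}\,d\gamma\,d\zeta.$$
By (6), the bracket lies between $0$ and $2\beta\lambda v$. The total mass is $1$. So $\nu_\theta$ is a probability law under which a *burst*, meaning $\zeta>0$, has probability at most $2\beta$.

For $u\in\{w,v\}$, let $\mathsf A_u^s$ be the law of $\gamma s$ with $\gamma\sim u$. Let $\mathsf B_u^s$ be the law of $\gamma s+E$, where $E$ is an independent exponential variable of rate $\lambda$.

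**Lemma 4.** If $(\gamma,\zeta)\sim\nu_\theta$, then for every $s\ge0$ the law of $\gamma s+\zeta$ is
$$\big(1-\beta-\theta(s-d/2)\big)\,\mathsf A_w^s+\theta(s-d/2)\,\mathsf B_w^s+\beta\,\mathsf B_v^s.$$

Although $\nu_\theta$ does not depend on $s$, the output behaves as if the burst probability were $\beta+\theta(s-d/2)$.

*Proof.* For $x\ge0$, put $\hat u=\int u(\gamma)e^{-xs\gamma}\,d\gamma$. Integration by parts gives $\int w'(\gamma)e^{-xs\gamma}\,d\gamma=xs\hat w$. The Laplace transform of $\gamma s+\zeta$ is therefore
$$\Big(1-\beta+\frac{\theta d}2\Big)\hat w+\frac{\beta\lambda\hat v}{x+\lambda}-\theta\hat w\,\frac{xs+\lambda d/2}{x+\lambda}.$$
The last fraction equals $s-(s-d/2)\lambda/(x+\lambda)$. Substituting gives the transform of the stated measure. ∎

Put $\theta_1=\theta/(1-\beta)$. Arm 1 has reward density $1+\theta_1(x-1/2)$ on $[0,1]$, and hence mean $1/2+\theta_1/12$. Arm 2 always pays $1/2$.

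Fix a block with $j$ plays of arm 1, and let $\Sigma$ be its total reward. Let $Q_{\theta,W}$ be the law of $\gamma\Sigma+W\zeta$, where $(\gamma,\zeta)\sim\nu_\theta$ is independent of the rewards. Write $Q=Q_{0,1}$.

**Lemma 5.** For $0\le j\le d$, $|\theta|\le\epsilon$ and $|W-1|\le1/2$,
$$\chi^2(Q_{\theta,W}\,\|\,Q)\le C\,\frac{\epsilon^2d^2\lambda^2}{\beta}+C\beta(W-1)^2.$$

*Proof.* In this proof, $\mathbb E$ averages over $j$ independent uniform rewards $F_1,\dots,F_j$. We omit the superscript $\Sigma$ on the kernels. For a signed measure $\xi$, write $\|\xi\|^2=\int(d\xi/dQ)^2\,dQ$.

We have $Q=(1-\beta)\mathbb E\mathsf A_w+\beta\,\mathbb E\mathsf B_v$. By (6), for $u\in\{w,v\}$,
$$\mathbb E\mathsf A_w\le2Q,\qquad\mathbb E\mathsf B_u\le2Q/\beta,\qquad\|\mathbb E\mathsf A_u\|^2\le2\int u^2/w\le4.\tag{9}$$
The last bound uses the data processing inequality for $\chi^2$.

*Step 1: cancellation.* Let $M=\Sigma-d/2=\sum_i(F_i-1/2)$. The likelihood ratio of the rewards is
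$$\Lambda=\prod_i\big(1+\theta_1(F_i-1/2)\big)=1+\theta_1M+U.$$
The terms in the expansion of this product are orthogonal, so $\mathbb EU^2\le C\epsilon^4d^2$. Also $\mathbb EM^4\le Cd^2$ and $|\theta_1M|\le1$. By Lemma 4,
$$Q_{\theta,1}=\mathbb E\Big[\Lambda\Big((1-\beta)(1-\theta_1M)\mathsf A_w+\theta M\mathsf B_w+\beta\mathsf B_v\Big)\Big].$$
The first-order terms multiplying $\mathsf A_w$ cancel. Hence
$$Q_{\theta,1}-Q=\theta\,\mathbb E[M\mathsf B_w]+\beta\theta_1\mathbb E[M\mathsf B_v]+\mathbb E[e_1\mathsf A_w+e_2\mathsf B_w+e_3\mathsf B_v],\tag{10}$$
where
$$e_1=(1-\beta)\big(U(1-\theta_1M)-\theta_1^2M^2\big),\qquad e_2=\theta M(\theta_1M+U),\qquad e_3=\beta U.$$
Each satisfies $\mathbb Ee_i^2\le C\epsilon^4d^2$. By Cauchy–Schwarz and (9), the last term of (10) has squared norm at most $C\epsilon^4d^2/\beta$. This suffices because $\epsilon\le\lambda$.

*Step 2: a burst hides the reward.* For a smooth compactly supported $\varphi$, let $G(s)=\int\varphi\,d\mathsf B_u^s$. Integration by parts against the exponential density gives
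$$G'(s)=\lambda\,\mathbb E_{\gamma,E}\big[\gamma\big(\varphi(\gamma s+E)-\varphi(\gamma s)\big)\big].$$
Integration by parts in each uniform reward (Stein's identity) gives
$$\mathbb E[M\,G(\Sigma)]=\mathbb E\Big[\sum_i\frac{F_i(1-F_i)}2\,G'(\Sigma)\Big].$$
Therefore, as measures,
$$\big|\mathbb E[M\mathsf B_u]\big|\le\frac{d\lambda}8\,\mathbb E[\mathsf A_u+\mathsf B_u].$$
By (9), the first two terms of (10) have squared norm at most $C\epsilon^2d^2\lambda^2/\beta$.

*Step 3: rescaling the bursts.* Replacing $\zeta$ by $W\zeta$ changes only the exponential factor in the burst part of $\nu_\theta$. That part is at most twice the burst part of $\nu_0$. The $\chi^2$ divergence of $WE$ from $E$ equals $(W-1)^2/(1-(W-1)^2)$. Passing from $(F,\gamma,\zeta)$ to the output is a conditional expectation, which contracts $L^2$ norms. Thus
$$\|Q_{\theta,W}-Q_{\theta,1}\|^2\le4\beta\,\mathbb E\Lambda^2\,\frac{(W-1)^2}{1-(W-1)^2}\le C\beta(W-1)^2.$$
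The triangle inequality completes the proof. ∎

### C. Proof of Theorem 2

It remains to build the bursts out of earlier rewards. Fix $\theta\in\{\pm\epsilon\}$.

*The delay sequence.* Let $t_0=d\lceil1/(10d\epsilon^2)\rceil$, so that $0.1\le t_0\epsilon^2\le0.11$. Divide time into epochs $i=0,1,\dots$ of lengths $t_i=2^it_0$. Draw the pairs $(\gamma_b,\zeta_b)$ independently, from $w\otimes\delta_0$ in epoch $0$ and from $\nu_\theta$ afterwards.

Each reward earned in block $b$ of epoch $i$ is split as follows.

- The fraction $\gamma_b$ arrives at the end of block $b$.
- For each block $b'$ of epoch $i+1$ that ends by time $T$, the fraction $2\zeta_{b'}/t_i$ arrives at the end of $b'$.
- The remainder is delayed by $T$ rounds.

If $\sum_{b'}2\zeta_{b'}/t_i>p$, omit the second rule for epoch $i$ and call this an *overflow*. Since $1-2p\le\gamma_b\le1-p$, every realization satisfies the conditions of the theorem.

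The sum $\sum_{b'}2\zeta_{b'}/t_i$ has at most $2t_i/d$ terms. Its mean is at most $8\beta/(d\lambda)=0.4p$, and its variance is at most $32\beta/(d\lambda^2t_i)$. By Chebyshev's inequality and a union bound, an overflow occurs with probability at most $10/(p\lambda t_0)$.

*The observations.* Without overflow, a block $b$ of epoch $i+1$ yields
$$Y_b=\gamma_b\Sigma_b+W_i\zeta_b,$$
where $W_i$ is twice the average reward in epoch $i$. Define an ideal process that always uses this formula, with $W_i$ projected onto $[1/2,3/2]$.

Under any policy, $W_i-1$ is a martingale average of variance at most $1/t_i$, plus a drift of size at most $\epsilon$. Hence $\mathbb E(W_i-1)^2\le C\epsilon^2$, and the projection is ever active with probability at most $C/t_0$. For small $c_1$, the real and ideal processes thus agree except with probability
$$\frac{C}{p\lambda t_0}\le C\epsilon\le0.05.$$

*Indistinguishability.* Compare the ideal process with a reference process that does not depend on $\theta$. In epoch $0$, the reference is the process with $\theta=0$. Afterwards, it draws each block's observation from the law $Q$ corresponding to that block's actions.

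Epoch $0$ contributes at most $t_0\theta_1^2/12\le0.01$ to the relative entropy, even if its rewards are revealed. In a later block, the conditional law given the observed history is a mixture of the laws $Q_{\theta,W}$. Apply the chain rule, convexity, $\mathrm{KL}\le\chi^2$ and Lemma 5. Since $\beta\le d\lambda$, the total relative entropy is at most
$$0.01+C\,\frac Td\cdot\frac{\epsilon^2d^2\lambda^2}{\beta}\ \le\ 0.01+C'Tp^3d^2\lambda^5\ =\ 0.01+C'c_1\ \le\ 0.02.$$
By Pinsker's inequality, each ideal process is within total variation $0.1$ of the reference. The real observed histories for $\theta=\epsilon$ and $\theta=-\epsilon$ are therefore within total variation $0.3$.

The two instances have opposite optimal arms and gap at least $\epsilon/12$. Their expected regrets sum to at least
$$0.7\,\epsilon T/12=c\,p^{4/5}d^{1/5}T^{3/5}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Adding copies of arm 2 does not affect the preceding proof. Taking $p=1/4$ gives $R^*\ge c\,d^{1/5}T^{3/5}$ for $T\ge64d^3$. For smaller $T$ we have $d^{1/5}T^{3/5}\le2\sqrt{dT}$. Combining with (8) completes the proof. ∎

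## Appendix E. Extension to Submodular Bandits

*Upper bound in Theorem 5.* We may assume $T\ge40k^2nd$. Put $m=2d$, $\rho=k$ and $K=32k^2m$. Let $L$ be the largest multiple of $m$ not exceeding $T/(20k^2)$, so that $L\ge T/(40k^2)$.

Start from $S^{(0)}=\emptyset$. In phase $i=1,\dots,k$, perform one run on the sets $S^{(i-1)}\cup\{a\}$ with $a\notin S^{(i-1)}$. Let $S^{(i)}$ be the set with the largest score. Afterwards play $S^{(k)}$.

The events of Lemma 1 fail with probability at most $k(16/L+T^{-2})$, at an expected cost of $O(k^3)$. Otherwise each phase loses at most $32r$ relative to the best candidate, where $r$ is given by (2) with $N=n$. Submodularity and monotonicity give
$$f(S^{(i)})-f(S^{(i-1)})\ge\frac{f^*-f(S^{(i-1)})}{k}-32r.$$
Since $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(8k)$, iteration yields
$$f(S^{(k)})\ge\Big(1-\frac1e+\frac1{8k}\Big)f^*-32kr.$$
Exploration lasts at most $T/(20k)$ rounds, each costing at most $f^*$. Hence
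$$\mathcal R_{1-1/e}\le\frac{Tf^*}{20k}-\frac{19}{20}\cdot\frac{Tf^*}{8k}+32kTr\le T\Big(32kr-\frac{f^*}{15k}\Big).$$

The last term of (2) contributes at most $f^*/(30k)$ to $32kr$. By the arithmetic–geometric mean inequality, the other terms contribute at most $f^*/(30k)+Ck^4nK\ell/L$. Therefore
$$\mathcal R_{1-1/e}\le CTk^4nK\ell/L=O(k^8nd\,\ell).$$

*Lower bound in Theorem 5.* Use the delays of Appendix D-A and deterministic rewards. Under $P_0$, let $f\equiv1/4$. Under $P_{S^*}$, for a uniformly random $k$-set $S^*$, let
$$f(S)=\frac14+\frac34\cdot\frac{|S\cap S^*|}{k}.$$
Every fixed feasible $S$ satisfies
$$\mathbb E\big(|S\cap S^*|/k\big)^2\le\frac1n+\frac{k^2}{n^2}\le\frac2n.$$
Under $P_0$ the actions are independent of $S^*$. By (7), Jensen's inequality and Lemma 3, the average of $\mathrm{TV}(P_0,P_{S^*})$ is at most $C(T/(nd))^{1/3}$. This is at most $1/10$ when $T\le cnd$.

In each round, the expected value of $|S_t\cap S^*|/k$ is then at most $k/n+1/10\le1/5$. So the expected reward is at most $2/5$, while $f^*=1$. The average regret is at least $(1-1/e-2/5)T\ge T/5$. ∎
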